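# Online convex optimization for constrained control of nonlinear systems: optimal regret up to the constraint boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe control of a nonlinear system whose cost functions vary over time and are revealed only after each input is applied. Nonhoff, Köhler and Müller combined an online convex optimization (OCO) algorithm with a reference governor. They bounded the dynamic regret by the regret of the OCO algorithm plus a multiple of its path length. Their theorem needs a margin $\delta>0$ between the references and the constraints, and for the scalar governor the multiple grows at least like $1/\delta$. Under a standard constraint qualification, we replace the path-length term by a constant times $\sum_t\Delta_t\log\big(e+\Delta_t/(\delta+\bar\Delta)\big)$, where $\Delta_t$ are the step lengths of the OCO algorithm and $\bar\Delta$ is their average. The constant does not depend on $\delta$, and $\delta=0$ is allowed. The governor knows neither the horizon nor the path length. We prove a matching lower bound for every margin, every profile of step lengths and every safe controller, which settles a question left open by those authors. The upper bound extends to disturbed systems.

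## 1 Introduction

In online convex optimization (OCO), a learner commits to a decision before the current cost function is known [3]. In applications such as process control and power systems, the decision is a setpoint for a physical plant. The plant needs time to reach it and must respect state and input constraints on the way. Moreover, the most economical setpoint often lies on the constraint boundary, where the plant has the least room to move. This paper determines how much regret these effects add to that of the learner.

Nonstochastic control applies OCO to perturbed linear systems and competes with a fixed feedback policy [4]. Constraints can be enforced there by a buffer whose width is tuned to the horizon [5]. Fixed steady states have also been used as benchmarks [6]. Brown, Papadimitriou and Roughgarden [7] obtain $O(\sqrt T)$ regret against the best fixed state for nonlinear systems. They assume that the system can reach, in one step, a ball whose radius is proportional to the distance from the boundary. Their method uses convex costs and a learner with uniformly small steps.

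Reference governors (RGs) enforce constraints by filtering the reference of a stabilized system [8]. They include explicit rules [9], rules that follow a given path [10], and schemes for nonconvex constraints [11]. Their usual guarantee is convergence to a constant, strictly admissible reference.

The closest work is that of Nonhoff, Köhler and Müller [1], who feed an arbitrary OCO algorithm into an RG. Their main theorem states that

$$\mathcal R_T\le c_0+\mathcal R_T^{\rm OCO}+c_{\rm PL}P_T,\tag{1}$$

where $\mathcal R_T^{\rm OCO}$ and $P_T$ are the dynamic regret and the path length of the OCO algorithm. Nonhoff, Al Torshan and Müller [2] later treated disturbances for linear systems, strongly convex costs and gradient descent. Both papers restrict the references and the benchmark to a tightened set with a margin $\delta>0$. For the scalar RG, the constant $c_{\rm PL}$ in [1] grows at least like $1/\delta$. Tightening can cost order $\delta T$ against the true optimal steady states. Hence (1) yields an excess regret of order at best $\sqrt{TP_T}$ against them, even if $\delta$ is tuned in hindsight. The optimal dependence on $P_T$ and robustness are both posed as open problems in [1].

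We make three contributions.

1. Theorem 1 replaces $c_{\rm PL}P_T$ by $c\Lambda_T$, where $\Lambda_T$ is the sum in the abstract and $c$ does not depend on $\delta\ge0$. The coefficient of the path length thus drops to $O(\log(1/\delta))$. Without tightening, the excess regret is $O(1+P_T\log(e+T/P_T))$. The logarithm disappears when the steps have comparable lengths.
2. Theorem 2 shows that $\Lambda_T$ is optimal for every profile of step lengths, even when $\mathcal R_T^{\rm OCO}=0$. So no bound is sublinear in $P_T$. Without tightening, even a linear bound is impossible. The earlier lower bound of [12] is linear in the path length of the optimal steady states.
3. Proposition 3 extends Theorem 1 to disturbed nonlinear systems.

Several ingredients come from earlier work. The architecture, Lemma 1 and the final regret decomposition are from [1]. Our governor follows a path as in [10], at a speed set by the available margin as in [9]. Its buffer scales with the learner's steps, as in [5,7]. The paths are those that define uniform domains [13], and Lemma 2 is a dynamic version of the classical estimate of their quasihyperbolic length [14]. For $\delta=0$, $\Lambda_T$ is an $L\log L$ norm, whose link with running averages goes back to [15]. The new elements are the adaptive buffer, the sharp analysis for arbitrarily moving references (Lemma 3), and the lower bound.

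**Notation.** The norm is Euclidean, $\log$ is the natural logarithm, $[z]_+=\max\{z,0\}$ and $\log_+z=[\log z]_+$. The horizon is $T\ge1$, and $n:=T+1$. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on $l,l_f,l_g,l_h,c_\Phi,\lambda_0,K,\kappa$ from Assumptions 1–5.

**Organization.** Section 2 states the problem, Section 3 gives the design, and Section 4 contains the regret bounds. Section 5 compares them on an example, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem setup

Consider a known system with constraints,

$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathcal Z,\qquad t=0,1,\dots$$

At time $t$, the controller chooses $u_t$ from the states measured so far and the past costs $L_0,\dots,L_{t-1}$. It then learns $L_t$ and pays $L_t(x_t,u_t)$. A controller is *safe* if it satisfies the constraints at all times for all cost sequences. We seek a safe controller whose total cost is close to that of the optimal steady states.

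## 3 The proposed framework

An OCO algorithm proposes a reference $r_t$, an RG turns it into a safe reference $v_t$, and a feedback tracks $v_t$. Only the RG differs from [1].

### 3.1 Stabilizing feedback

We apply $u_t=g(x_t,v_t)$. Put $f_g(x,v)=f(x,g(x,v))$ and $\mathcal Z_g=\{(x,v):(x,g(x,v))\in\mathcal Z\}$. Let $\Phi(x,v,t)$ be the state reached from $x$ after $t$ steps with constant reference $v$. Let $h$ be a steady-state map, so that $h(v)=f_g(h(v),v)$.

Fix a compact set $\mathcal S$ of references with $(h(v),v)\in\mathcal Z_g$, and let $D>0$ be its diameter. Normally $\mathcal S$ consists of all such references. Put $\mathcal X=\{x:(x,v)\in\mathcal Z_g\text{ for some }v\in\mathcal S\}$. The first two assumptions are also made in [1].

**Assumption 1.** The maps $f_g$ and $g$ are Lipschitz on $\mathcal X\times\mathcal S$, and $h$ is Lipschitz on $\mathcal S$, with constants $l_f,l_g,l_h$.

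**Assumption 2.** There are $c_\Phi\ge1$ and $\lambda_0\in(0,1)$ such that $\|\Phi(x,v,t)-h(v)\|\le c_\Phi\lambda_0^t\|x-h(v)\|$ for all $(x,v)\in\mathcal X\times\mathcal S$ and $t\ge0$.

### 3.2 Reference governor

In [1], the safe set contains a ball of fixed radius around each steady state in use. We allow this radius to vanish.

**Assumption 3.** The safe set $\mathcal O\subseteq\mathcal Z_g\cap(\mathcal X\times\mathcal S)$ is invariant: $(x,v)\in\mathcal O$ implies $(f_g(x,v),v)\in\mathcal O$. There is a $1$-Lipschitz *margin* $m:\mathcal S\to[0,\infty)$ such that $\|x-h(v)\|\le m(v)$ implies $(x,v)\in\mathcal O$.

The contraction property that [1] assumes of the RG is replaced by a geometric condition.

**Assumption 4.** There are $K\ge1$ and $\kappa\in(0,1]$ such that any $p,p'\in\mathcal S$ are joined by a $1$-Lipschitz curve $\gamma:[0,\ell]\to\mathcal S$ with

$$\ell\le K\|p-p'\|,\qquad m(\gamma(s))\ge\kappa\min\{s,\ell-s\}.$$

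We call such a curve a *corridor*. Both assumptions follow from standard constraint qualifications.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $\mathcal Z_g=\{(x,v):z_i(x,v)\le0\ \forall i\}$ for finitely many $l_z$-Lipschitz functions $z_i$. Put $\bar z_i(v)=z_i(h(v),v)$ and $\operatorname{sl}(v)=-\max_i\bar z_i(v)$, and suppose that $\mathcal S=\{v:\operatorname{sl}(v)\ge0\}$. Then Assumption 3 holds with

$$\mathcal O=\{(x,v):v\in\mathcal S,\ (\Phi(x,v,t),v)\in\mathcal Z_g\ \forall t\ge0\},\qquad m=\frac{\operatorname{sl}}{l_z(c_\Phi+l_h)}.$$

Assumption 4 also holds in either of the following cases.

- **(a)** The $\bar z_i$ are convex and $\operatorname{sl}(v^\circ)>0$ for some $v^\circ$ (Slater's condition).
- **(b)** The $\bar z_i$ are continuously differentiable and $\mathcal S$ is connected. At each $v\in\mathcal S$, some direction $\mathbf d$ satisfies $\nabla\bar z_i(v)^\top\mathbf d<0$ for all $i$ with $\bar z_i(v)=0$ (the Mangasarian–Fromovitz condition).

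The proof is in Appendix A. In case (a), a corridor consists of two explicit line segments.

**Remark 1 (Tightened sets).** If $\mathcal S$ is a convex tightened set with $m\equiv\delta>0$, straight segments are corridors with $K=1$ and $\kappa=\min\{1,\delta/D\}$. No qualification is then needed for a bound of the form (1). Proposition 1 is what makes the constants independent of $\delta$.

We now define the governor. Write $\Delta_t=\|r_t-r_{t-1}\|$ and $P_t=\sum_{i=1}^t\Delta_i$. Choose $v_0$ with

$$(x_0,v_0)\in\mathcal O,\qquad m_0:=\min\{m(v_0),D\}>0,$$

and set $t_0=0$, $t_1=1$, $p_0=v_0$ and $b_0=m_0$.

The governor works in *legs*. Leg $j\ge1$ begins at time $t_j$ by computing the buffer

$$b_j=\max\{b_{j-1}/2,\ \hat b_{t_j}\},\qquad \hat b_t=\frac{P_t}{t+1}+\frac{m_0}{(t+1)^2}.\tag{2}$$

Since $P_t\le tD$, we have $b_j\le D$. The target of the leg is $p_j=r_{t_j}$ if $m(r_{t_j})\ge\kappa b_j/4$. Otherwise it is any $p_j\in\mathcal S$ with

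$$\|p_j-r_{t_j}\|\le b_j/4,\qquad m(p_j)\ge\kappa b_j/4.\tag{3}$$

Such a point exists: take a corridor from $r_{t_j}$ to a point at distance at least $D/2$ and evaluate it at $b_j/4$.

The governor then follows a corridor $\gamma_j:[0,\ell_j]\to\mathcal S$ from $p_{j-1}$ to $p_j$, starting at $s=0$. At each time $t$ of the leg, it computes

$$\nu_t=\frac{[\,m(v_{t-1})-\|x_t-h(v_{t-1})\|\,]_+}{1+l_h}\tag{4}$$

and chooses any advance $\xi_t$ with

$$\min\{\nu_t,\ell_j-s\}\le\xi_t\le\ell_j-s,\qquad (x_t,\gamma_j(s+\xi_t))\in\mathcal O.\tag{5}$$

It replaces $s$ by $s+\xi_t$ and outputs $v_t=\gamma_j(s)$. If now $s=\ell_j$, the leg ends and $t_{j+1}=t+1$.

The smallest advance in (5) is always feasible and requires no optimization. The largest, when it exists, gives the scalar RG along the corridor. Our results cover every choice.

### 3.3 OCO algorithm

The OCO algorithm is any causal rule that chooses $r_t$ in a compact set $\bar{\mathcal S}\subseteq\mathcal S$. Define

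$$\delta=\min_{v\in\bar{\mathcal S}}m(v)\ge0,\qquad L_t^{\rm s}(v)=L_t\big(h(v),g(h(v),v)\big),\qquad \eta_t\in\arg\min_{v\in\bar{\mathcal S}}L^{\rm s}_t(v).$$

The choice $\bar{\mathcal S}=\mathcal S$ means that nothing is tightened.

**Assumption 5.** Every $L_t$ is $l$-Lipschitz on $\mathcal Z$.

Then $L_t^{\rm s}$ is Lipschitz on $\mathcal S$ with constant $l_s=l(l_h+l_g+l_gl_h)$. Convexity is not required.

**Definition 1.** The regret of the OCO algorithm is $\mathcal R_T^{\rm OCO}=\sum_{t=0}^T\big(L_t^{\rm s}(r_t)-L_t^{\rm s}(\eta_t)\big)$. Its *logarithmic path length* is $\Lambda_T=\Lambda(\Delta_1,\dots,\Delta_T)$, where $\Lambda(0)=0$ and otherwise

$$\Lambda(\alpha)=\sum_{t=1}^T\alpha_t\log\Big(e+\frac{\alpha_t}{\delta+\frac1n\sum_i\alpha_i}\Big),\qquad\alpha\in[0,\infty)^T.$$

A step is charged substantially more than its length only if it is much larger than both the margin and the average step.

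**Proposition 2.** For every $\theta>0$,

$$\Lambda(\alpha)\le n\theta+\sum_{t=1}^T\alpha_t\log\Big(e+\frac{\alpha_t}{\delta+\theta}\Big).\tag{6}$$

Moreover,

$$P_T\le\Lambda_T\le\min\Big\{P_T\log\Big(e+\frac{D}{\delta+P_T/n}\Big),\ 3\Big(n\sum_{t=1}^T\Delta_t^2\Big)^{1/2}\Big\},\tag{7}$$

where the right side is read as $0$ if $P_T=0$.

The proof is in Appendix B.

### 3.4 The complete framework

> **Algorithm 1.** Apply $u_0=g(x_0,v_0)$. At each time $t\ge1$:
>
> **[S1]** Obtain $r_t$ from the OCO algorithm.
>
> **[S2]** If a leg begins, compute its buffer, target and corridor by (2) and (3).
>
> **[S3]** Advance by (4) and (5) to obtain $v_t$.
>
> **[S4]** Apply $u_t=g(x_t,v_t)$.

The governor uses none of $T$, $P_T$ and $\delta$, and it does not alter the data passed to the OCO algorithm.

## 4 Regret analysis

We use the performance measure of [1].

**Definition 2.** The dynamic regret is $\mathcal R_T=\sum_{t=0}^T\big(L_t(x_t,u_t)-L_t^{\rm s}(\eta_t)\big)$.

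The main result rests on three lemmas, proved in Appendices C–E. The first is a form of [1, Lemma 1].

**Lemma 1.** Under Assumptions 1–3, there are $V:\mathcal O\to[0,\infty)$, $\lambda\in(0,1)$ and $l_V\ge1+l_h$ such that, for all $(x,v),(x,v')\in\mathcal O$,

$$\|x-h(v)\|\le V(x,v)\le l_V\|x-h(v)\|,$$

$$V(f_g(x,v),v)\le\lambda V(x,v),\qquad |V(x,v)-V(x,v')|\le l_V\|v-v'\|.$$

The numbers $\lambda$ and $l_V$ depend only on $l_f,l_h,c_\Phi,\lambda_0$.

The second bounds the duration $N_j=t_{j+1}-t_j$ of a leg. Define

$$\zeta_0=\|x_0-h(v_0)\|,\qquad\zeta_t=\lambda\zeta_{t-1}+\xi_t,$$

$$y_j=\ell_j+\zeta_{t_j-1},\qquad\mu_j=\min\{m(p_{j-1}),m(p_j)\}>0.$$

**Lemma 2.** Under Assumptions 1–4, condition (5) is always feasible, $(x_t,v_t)\in\mathcal O$, and $\|x_t-h(v_t)\|\le l_V\zeta_t$. Every leg $j\geq1$ satisfies $N_j\lesssim\log(e+y_j/\mu_j)$.

Charging each step the worst-case duration of a leg would lose a factor $\log T$ for evenly moving references. The third lemma avoids this loss and also pays for the buffer. Put

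$$E_0=\|x_0-h(v_0)\|+D\log(e+D/m_0).$$

**Lemma 3.** Under Assumptions 1–4, every sequence $r_t\in\bar{\mathcal S}$ gives

$$\sum_{t=0}^T\big(\|v_t-r_t\|+\zeta_t\big)\lesssim E_0+\Lambda_T.$$

We can now state the main result, which is proved in Appendix F.

**Theorem 1.** Let Assumptions 1–5 hold. Then Algorithm 1 is safe. For every OCO algorithm, every cost sequence and every $T\ge1$,

$$\mathcal R_T\le cE_0+\mathcal R_T^{\rm OCO}+c\sum_{t=1}^T\Delta_t\log\Big(e+\frac{\Delta_t}{\delta+P_T/(T+1)}\Big).\tag{8}$$

The constant $c$ depends only on $l,l_f,l_g,l_h,c_\Phi,\lambda_0,K,\kappa$. In particular, it does not depend on $\bar{\mathcal S}$ or on $\delta\ge0$.

By (7), this gives (1) with $c_{\rm PL}=c\log(e+D/\delta)$ whenever $\delta>0$.

To show that (8) is optimal, we use the plant

$$x_{t+1}=2x_t-u_t,\qquad(x_t,u_t)\in[0,1]^2.\tag{9}$$

With $g(x,v)=2x-v$ we have $f_g(x,v)=h(v)=v$. Assumptions 1–4 hold with $\mathcal S=[0,1]$, $\mathcal O=\mathcal Z_g\cap[0,1]^2$, $m(v)=\frac12\min\{v,1-v\}$, $K=1$ and $\kappa=\frac12$. We take $\bar{\mathcal S}=[2\delta,1-2\delta]$.

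**Theorem 2.** Consider (9) with any $x_0\in[0,1]$ and $T\ge1$.

**(i)** Let $0\le\delta\le\frac18$ and $\frac12\ge\alpha_1\ge\dots\ge\alpha_T\ge0$. There is an OCO algorithm with the following property. For every safe controller, some convex $1$-Lipschitz costs give $\mathcal R_T^{\rm OCO}=0$, make the $i$-th largest step $\Delta_t$ at most $\alpha_i$ for each $i$, and force

$$\mathcal R_T\ge\tfrac1{36}\Lambda(\alpha)\ge\tfrac1{72}\Lambda_T.$$

**(ii)** Let $\delta=0$ and let $k\in\{1,\dots,T\}$. For every safe controller, some cost sequence that switches at most $k$ times between $(x+\frac12)^2$ and $4(x-\frac12)^2$ forces

$$\mathcal R_T\ge\tfrac k{72}\log(e+n/k).$$

The proof is in Appendix G. For randomized controllers, it applies to every realization if the costs may depend on the observed states.

Since $\Lambda_T\ge P_T$, part (i) rules out any general bound of the form $c_0+F(\mathcal R_T^{\rm OCO})+o(P_T)$, even for a fixed positive margin. This answers the question in [1].

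Theorem 1 has the following consequences for standard learners (Appendix H).

**Corollary 1.** Let Assumptions 1–5 hold.

**(i)** Suppose that $\|r_t-\eta_{t-1}\|\le\varrho\|r_{t-1}-\eta_{t-1}\|$ for some $\varrho\in[0,1)$ and all $t\geq1$. With $B=D+\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|$,

$$\mathcal R_T\lesssim E_0+\frac B{1-\varrho}\log\Big(e+\frac D{\delta+B/n}\Big).$$

**(ii)** Let $\bar{\mathcal S}=\mathcal S$ and all $L_t^{\rm s}$ be convex, and fix $B\ge D$. Use projected online gradient descent with subgradients of norm at most $l_s$ and step size $\sqrt{DB/n}/l_s$. Every sequence $r_t^*\in\mathcal S$ of path length at most $B-D$ satisfies

$$\sum_{t=0}^T\big(L_t(x_t,u_t)-L_t^{\rm s}(r_t^*)\big)\lesssim E_0+\sqrt{nDB}.$$

For $\delta=0$, part (i) matches Theorem 2(ii). In part (ii), the dynamics and constraints cost only constants relative to the bound for gradient descent without a plant.

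**Remark 2 (Assumption 4 cannot be dropped).** Take $x_{t+1}=x_t+u_t$ with $x\in[0,1]$ and $|u|\le x^2$. Assumptions 1–3 hold with $g(x,v)=v-x$ and $m(v)=v^2(1-v)/4$. Let the cost be $x$ until $x_t$ first drops below $T^{-1/2}$, and $1-x$ afterwards. If this has not happened by time $T/2$, the regret is at least $\sqrt T/2$. Otherwise it is at least $(\sqrt T-2)/2$, because $1/x_t$ decreases by at most $1$ per step. Yet $r_t=\eta_{t-1}$ gives $\mathcal R_T^{\rm OCO}+\Lambda_T=O(\log T)$.

Finally, consider $x_{t+1}=f_g(x_t,v_t)+w_t$ with $w_t\in\mathcal W$. Let $\mathcal F\ni0$ be compact, and let $|\cdot|_{\mathcal F}$ denote the distance to $\mathcal F$.

**Proposition 3.** Let Assumptions 1, 4 and 5 hold. Let Assumption 3 hold with invariance for all $w\in\mathcal W$ and with $|x-h(v)|_{\mathcal F}$ in place of $\|x-h(v)\|$. Make the same replacement in (4). Suppose there are $\lambda\in(0,1)$, $l_V\ge1+l_h$ and functions $U,V$ on $\mathcal O$, both $l_V$-Lipschitz in $v$, with

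$$|x-h(v)|_{\mathcal F}\le U(x,v)\le V(x,v),\qquad\|x-h(v)\|\le V(x,v)\le l_V\|x-h(v)\|.$$

Suppose also that every successor $x^+=f_g(x,v)+w$ satisfies

$$U(x^+,v)\le\lambda U(x,v),\qquad V(x^+,v)\le\lambda V(x,v)+l_V\|w\|.$$

Then Algorithm 1 is safe for all disturbances, and (8) holds with the additional term $c\sum_{t<T}\|w_t\|$. Here $c$ depends only on $l,l_g,l_h,l_V,\lambda,K,\kappa$.

The proof is in Appendix I. The function $V$ is an input-to-state Lyapunov function. Given $V$ and $\|w\|\le\bar w$, one can take $U=[V-R]_+$ with $R=l_V\bar w/(1-\lambda)$, and let $\mathcal F$ be the ball of radius $R$. For a stable linear closed loop, $\mathcal F$ can be any compact robustly invariant set containing $0$. Then $V$ and $U$ are the distances from $x-h(v)$ to $0$ and to $\mathcal F$ in a suitably scaled contracting norm.

## 5 Analytical example

Consider (9) with $x_0=v_0=\frac12$, so that $E_0$ is an absolute constant. The table compares the orders of the bounds on $\mathcal R_T-\mathcal R_T^{\rm OCO}$. For (1) we use $c_{\rm PL}\asymp1/\delta$ and omit its logarithmic factors. When the benchmark is not tightened, we add the tightening loss $\delta T$ to (1) and optimize $\delta$ in hindsight.

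| Benchmark | Steps of the OCO algorithm | From (1) | Theorem 1 |
|---|---|---|---|
| margin $\delta$ | $k\le\delta T$ steps of length $\frac12$ | $k/\delta$ | $k\log(1/\delta)$ |
| not tightened | $k$ steps of length $\frac12$ | $\sqrt{kT}$ | $k\log(e+T/k)$ |
| not tightened | $T$ steps of length $T^{-1/2}$ | $T^{3/4}$ | $\sqrt T$ |

By Theorem 2, each entry of the last column is optimal when the listed steps are read as upper bounds. For $k=2\sqrt T$, the last two rows have the same path length, but their optimal bounds differ by a factor $\log T$. The path length alone therefore does not determine the cost of following a learner safely.

## 6 Conclusion

We have determined, up to constants, the worst-case regret that a constrained nonlinear plant adds to an OCO algorithm. It is the logarithmic path length of the algorithm. One governor attains it for all horizons and margins, including margin zero.

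The upper bound concerns the governors of Section 3.2 rather than every RG admitted in [1], and its additive constant does not vanish for an optimal initialization. The lower bound is proved on one plant, and other plants may allow smaller regret. Characterizing those plants and treating unknown dynamics remain open.

## Appendices

### A Proof of Proposition 1

The set $\mathcal O$ is invariant by definition. The function $\operatorname{sl}$ is $l_z(1+l_h)$-Lipschitz on $\mathcal S$, so $m$ is $1$-Lipschitz. Let $\|x-h(v)\|\le m(v)$. Then $z_i(x,v)\le\bar z_i(v)+l_zm(v)\le0$, so $x\in\mathcal X$. Assumption 2 now gives $z_i(\Phi(x,v,t),v)\le\bar z_i(v)+l_zc_\Phi m(v)\le0$ for all $t$. This proves Assumption 3.

For Assumption 4, let $d=\|p-p'\|>0$.

**Case (a).** Put $\tau=d/D$ and $q=(1-\tau)\frac{p+p'}2+\tau v^\circ$. Concavity gives $m(q)\ge\tau m(v^\circ)$. The segments $[p,q]$ and $[q,p']$ have length at most $3d/2$. Traverse each at constant speed over a parameter interval of length $3d/2$. Then $\ell=3d$, and concavity gives

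$$m(\gamma(s))\ge\frac{2m(v^\circ)}{3D}\min\{s,\ell-s\}.$$

**Case (b).** Fix $v^*\in\mathcal S$ and a unit direction $\mathbf d$ as in the hypothesis. There are $R^*,\beta^*>0$ such that, on the ball of radius $R^*$ around $v^*$, the constraints active at $v^*$ satisfy $\nabla\bar z_i^\top\mathbf d\le-\beta^*$ and the others satisfy $\bar z_i\le-\beta^*R^*$. Cover $\mathcal S$ by finitely many of the concentric open balls of radius $R^*/4$. Let $R$ be the smallest of these radii and $\beta$ the smallest $\beta^*$. Then each $p\in\mathcal S$ has a unit vector $\mathbf d$ with

$$\operatorname{sl}(v+\tau\mathbf d)\ge\min\{\operatorname{sl}(v),0\}+\beta\tau\qquad\text{for }\|v-p\|\le R,\ 0\le\tau\le R.\tag{10}$$

Let $M\ge\beta$ be a Lipschitz constant of $\operatorname{sl}$ on a ball containing the $R$-neighborhood of $\mathcal S$. Put $d_0=\beta R/(2M)$.

Suppose that $d\le d_0$. Put $H=2Md/\beta\in[2d,R]$ and follow the polygon $p,\ p+H\mathbf d,\ p'+H\mathbf d,\ p'$ at unit speed. Its length is $K_0d$, where $K_0=1+4M/\beta$. By (10), on an outer segment $\operatorname{sl}$ is at least $\beta$ times the distance to the corresponding end. On the middle segment it is at least $\beta H-Md=\beta H/2$. Since $\ell/2\le2H$, we have $\operatorname{sl}\ge\frac\beta4\min\{s,\ell-s\}$ throughout.

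Suppose that $d>d_0$. By (10), points with $\operatorname{sl}>0$ are dense in $\mathcal S$. Fix a finite set $\mathcal N$ of them whose open $d_0/2$-balls cover $\mathcal S$, and put $\varepsilon=\min_{\mathcal N}\operatorname{sl}>0$. Since $\mathcal S$ is connected, $p$ and $p'$ are joined through $\mathcal N$ by at most $|\mathcal N|+1$ hops of length at most $d_0$. Concatenate the corresponding polygons. The length is at most $\bar\ell=(|\mathcal N|+1)K_0d_0\le(|\mathcal N|+1)K_0d$.

Consider a point at parameter distance $q$ from the nearer end of its polygon. If that end is the start or finish of the whole curve, then $\operatorname{sl}\ge\frac\beta4\min\{s,\ell-s\}$. Otherwise the end lies in $\mathcal N$, and

$$\operatorname{sl}\ge\max\Big\{\varepsilon-Mq,\frac{\beta q}4\Big\}\ge\frac{\beta\varepsilon}{8M}\ge\frac{\beta\varepsilon}{8M\bar\ell}\min\{s,\ell-s\}.$$

Since $m$ is a positive multiple of $\operatorname{sl}$, Assumption 4 follows. ∎

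### B Proof of Proposition 2

Let $A=\sum_t\alpha_t>0$ and $\omega=\delta+A/n$. Since $(\delta+\theta)/\omega\le1+n\theta/A$,

$$e+\frac{\alpha_t}\omega\le\Big(e+\frac{\alpha_t}{\delta+\theta}\Big)\Big(1+\frac{n\theta}A\Big).$$

Take logarithms, multiply by $\alpha_t$, sum, and use $A\log(1+n\theta/A)\le n\theta$. This proves (6).

In (7), only the last bound is not immediate. It follows from (6) with $\theta=(\sum_t\Delta_t^2/n)^{1/2}$, using $\log(e+z)\le1+z$ and $P_T\le n\theta$. ∎

### C Proof of Lemma 1

Choose $k$ with $c_\Phi\lambda_0^k\le\frac12$, and set $V(x,v)=\sum_{i=0}^{k-1}\|\Phi(x,v,i)-h(v)\|$. Assumption 2 gives

$$\|x-h(v)\|\le V(x,v)\le\frac{c_\Phi}{1-\lambda_0}\|x-h(v)\|,$$

$$V(f_g(x,v),v)-V(x,v)\le-\tfrac12\|x-h(v)\|.$$

Trajectories from $\mathcal O$ stay in $\mathcal X$. By induction,

$$\|\Phi(x,v,i)-\Phi(x,v',i)\|\le(l_f+\dots+l_f^i)\|v-v'\|,$$

so $V$ is Lipschitz in $v$. Take $l_V$ large enough and $\lambda=1-1/(2l_V)$. ∎

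### D Proof of Lemma 2

**Feasibility.** Suppose that $(x_{t-1},v_{t-1})\in\mathcal O$. Then $(x_t,v_{t-1})\in\mathcal O$, so $\xi_t=0$ is feasible if $\nu_t=0$. If $\nu_t>0$, the smallest advance gives a point $v$ with $\|v-v_{t-1}\|\le\nu_t$. Then

$$\|x_t-h(v)\|\le\|x_t-h(v_{t-1})\|+l_h\nu_t=m(v_{t-1})-\nu_t\le m(v),$$

so $(x_t,v)\in\mathcal O$.

**State error.** Lemma 1 gives $V(x_t,v_t)\le V(x_t,v_{t-1})+l_V\xi_t\le\lambda V(x_{t-1},v_{t-1})+l_V\xi_t$. By induction, $V(x_t,v_t)\le l_V\zeta_t$. Hence

$$\|x_t-h(v_t)\|\le l_V\zeta_t,\qquad\|x_t-h(v_{t-1})\|\le l_V\zeta_{t-1}.\tag{11}$$

**Duration.** Fix a leg $j$, and define the $1$-Lipschitz function $\psi(s)=\mu_j+\min\{|s|,|\ell_j-s|\}$ on $\mathbb R$. For $s\in[0,\ell_j]$ and $q=\min\{s,\ell_j-s\}$, the margin $m(\gamma_j(s))$ is at least both $\mu_j-q$ and $\kappa q$. Thus

$$\psi(s)=(\mu_j-q)+2q\le\frac3\kappa m(\gamma_j(s)).\tag{12}$$

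Let $s_t$ be the position after time $t$, with $s_{t_j-1}=0$. Put $\sigma_t=s_t-\zeta_t/2$. During the leg,

$$\sigma_t-\sigma_{t-1}=\tfrac12\big(\xi_t+(1-\lambda)\zeta_{t-1}\big)\ge\tfrac{1-\lambda}2(\xi_t+\zeta_{t-1}).$$

Suppose that the leg does not end at time $t$. Then $\xi_t\ge\nu_t$, so (4) and (11) give $m(v_{t-1})\le l_V(\xi_t+\zeta_{t-1})$. By (12),

$$\psi(\sigma_{t-1})\le\psi(s_{t-1})+\frac{\zeta_{t-1}}2\le\frac{4l_V}\kappa(\xi_t+\zeta_{t-1}).$$

Hence $\sigma_t-\sigma_{t-1}\ge\beta\psi(\sigma_{t-1})$, where $\beta=\kappa(1-\lambda)/(8l_V)$. Since $\psi$ is $1$-Lipschitz, the integral of $1/\psi$ over $[\sigma_{t-1},\sigma_t]$ is at least $\log(1+\beta)$.

The sequence $\sigma_t$ is nondecreasing, starts at $-\zeta_{t_j-1}/2$, and never exceeds $\ell_j$. Therefore the leg ends, and

$$(N_j-1)\log(1+\beta)\le\int_{-\zeta_{t_j-1}/2}^{\ell_j}\frac{ds}{\psi(s)}\le3\log\Big(1+\frac{y_j}{\mu_j}\Big).\qquad∎$$

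### E Proof of Lemma 3

By causality we may set $r_t=r_T$ for $t>T$. Let $J$ be the leg containing time $T$. Write

$$P=P_T,\qquad G=E_0+\Lambda_T,\qquad\omega=\delta+P/n,\qquad\phi(z)=z\log(e+z/\omega),$$

with $\phi(0)=0$. If $P=0$, only $\phi(0)$ occurs below. Note that $D+P\le G$. Define

$$d_j=\min\{D,P_{t_j}-P_{t_{j-1}}\},\qquad a_j=d_j+d_{j+1},$$

$$\epsilon_j=\|p_j-r_{t_j}\|,\qquad\bar\epsilon_j=\epsilon_{j-1}+\epsilon_j.$$

Unless stated otherwise, sums over $j$ run from $1$ to $J$. Then $\sum_ja_j\le2P$.

We have $\ell_j\le K(d_j+\bar\epsilon_j)$. During leg $j$, $\|v_t-r_t\|\le\ell_j+\epsilon_j+d_{j+1}$. Therefore

$$\sum_{t=0}^T\|v_t-r_t\|\le D+(K+1)\Big(X+\sum_jN_j\bar\epsilon_j\Big),\qquad X:=\sum_jN_ja_j.\tag{13}$$

For the first leg, $\mu_1\ge\kappa m_0/8$ and $y_1\le KD+\zeta_0$. Lemma 2 gives

$$N_1(a_1+\bar\epsilon_1)\le4DN_1\lesssim D\log\Big(e+\frac D{m_0}\Big)+D\log\frac{8(K+\zeta_0/D)}\kappa\lesssim E_0.\tag{14}$$

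**Step 1: the total displacement of the targets.** Let $\chi(z)=z$ if $z>4\delta$, and $\chi(z)=0$ otherwise. If $b_j\le4\delta$, then $p_j=r_{t_j}$. So $\epsilon_j\le\chi(b_j)$ for $j\ge1$. By (2), $\chi(b_j)\le\frac12\chi(b_{j-1})+\chi(\hat b_{t_j})$. Since $b_0=\hat b_0$,

$$\sum_j\epsilon_j\le2\sum_{t=0}^T\chi(\hat b_t).$$

Times with $P_t/(t+1)\le m_0/(t+1)^2$ contribute at most $4D$ to $\sum_t\chi(\hat b_t)$. At any other contributing time, $4\delta<\hat b_t<2P_t/(t+1)$. This implies $P>0$ and $t+1\le n_*:=2P/\omega$. These times contribute at most

$$2\sum_{t+1\le n_*}\frac{P_t}{t+1}\le2\sum_{1\le i\le n_*}\Delta_i\log\frac{n_*}i.$$

For $\Delta,z>0$ we have $\Delta\log z=\Delta\log\frac\Delta\omega+\Delta\log\frac{\omega z}\Delta\le\phi(\Delta)+\omega z$. Apply this with $z=\sqrt{n_*/i}$, and use $\sum_{i\le n_*}\sqrt{n_*/i}\le2n_*$. The contribution is then at most $4\Lambda_T+16P$.

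Since $\epsilon_0\le D$, it follows that $\sum_j\bar\epsilon_j\lesssim G$, and hence $\sum_j\ell_j\lesssim G$. Also $\sum_{t=0}^T\zeta_t\le(\zeta_0+\sum_j\ell_j)/(1-\lambda)$. Thus

$$\sum_j(\bar\epsilon_j+y_j)+\sum_{t=0}^T\zeta_t\lesssim G.\tag{15}$$

**Step 2: displacements weighted by durations.** Let $j\ge2$. By (2) and $\hat b_t\le D$, we have $b_{j-1}/2\le b_j\le b_{j-1}+d_j$. Together with (3), this gives

$$\bar\epsilon_j\le\frac{b_{j-1}+b_j}4\le\frac{3\min\{b_{j-1},b_j\}+d_j}4\le\frac{3\mu_j}\kappa+d_j.$$

So $\bar\epsilon_j\le\tau_j+d_j$, where $\tau_j=\min\{\bar\epsilon_j,3\mu_j/\kappa\}$. By Lemma 2,

$$N_j\tau_j\lesssim(1+y_j/\mu_j)\tau_j\le\bar\epsilon_j+3y_j/\kappa.$$

With (14) and (15), we obtain

$$\sum_jN_j\bar\epsilon_j\lesssim G+X.\tag{16}$$

It remains to prove $X\lesssim G$.

**Step 3: replacing the running path length by the final one.** For $i\ge0$ and $2\le j\le J$, define

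$$q_i=n\delta+\frac{m_0}n+P_{t_i},\qquad\rho_j=\frac{q_{j+1}}{q_{j-1}},$$

$$Y_j=y_j+q_{j+1}-q_{j-1},\qquad B_j=e+\frac{nY_j}{q_{j+1}}.$$

Then $Y_j\ge a_j$, and $\sum_{j\ge2}Y_j\lesssim G$ by (15).

For $i\ge1$, the choice of target gives $m(p_i)\ge\max\{\delta,\kappa\hat b_{t_i}/4\}$. Since $t_j+1\le n$, it follows that $\mu_j\ge\kappa q_{j-1}/(8n)$. Lemma 2 yields

$$N_j\lesssim\log(e+nY_j/q_{j-1})\le\log\rho_j+\log B_j.$$

With $\tilde\rho=\min\{\rho_j,n^2\}\ge1$, we have

$$B_j\ge e+n(1-1/\rho_j)\ge e+\sqrt{\tilde\rho}\,(1-1/\tilde\rho)\ge\sqrt{\tilde\rho}.$$

Consequently,

$$N_j\lesssim\log B_j+\log_+(\rho_j/n^2).\tag{17}$$

We treat the second term first. Since $P\le TD$, we have $\rho_j\le1+P/q_{j-1}\le n^2(1+D/m_0)$. If $\rho_j>n^2$, then $(n^2-1)q_{j-1}<TD$, so $P_{t_{j-1}}\le D$. For the largest such $j$, this gives $\sum_{i\le j}a_i\le2(P_{t_{j-1}}+2D)\le6D$. Hence

$$\sum_{j\ge2}a_j\log_+(\rho_j/n^2)\le6D\log(1+D/m_0)\le6E_0.\tag{18}$$

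For the first term in (17), let $a_j>0$. Then $P_{t_{j+1}}>0$ and $q_{j+1}\ge n\omega P_{t_{j+1}}/P$. So

$$B_j\le\Big(e+\frac{a_j}\omega\Big)\cdot\frac{Y_j}{a_j}\cdot\frac P{P_{t_{j+1}}}.$$

Since $a_j\le P_{t_{j+1}}-P_{t_{j-1}}$, this gives

$$a_j\log B_j\le\phi(a_j)+Y_j+\int_{P_{t_{j-1}}}^{P_{t_{j+1}}}\log\frac Pz\,dz.$$

The integrals sum to at most $2\int_0^P\log(P/z)\,dz=2P$. Combining this with (14), (17) and (18) gives

$$X\lesssim G+\sum_j\phi(a_j).\tag{19}$$

**Step 4: from legs to single steps.** The function $\phi$ is increasing and convex. If $z_1,\dots,z_k\ge0$ have sum $z$, Jensen's inequality gives

$$\sum_i\phi(z_i)\ge k\phi(z/k)\ge\phi(z)-z\log k.$$

In particular, $\phi(a_j)\le\phi(d_j)+\phi(d_{j+1})+a_j$. Also, $d_{j+1}$ is a sum of $N_j$ nonnegative numbers bounded by the steps $\Delta_t$, $t_j<t\le t_{j+1}$. Hence, for $0\le j\le J$,

$$\phi(d_{j+1})\le\sum_{t_j<t\le t_{j+1}}\phi(\Delta_t)+d_{j+1}\log N_j.$$

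As $N_0=1$, summation gives $\sum_j\phi(a_j)\le2\Lambda_T+2P+2\sum_ja_j\log N_j$. By (19), there is a constant $1\le C\lesssim1$ with

$$X\le CG+C\sum_ja_j\log N_j.$$

The inequality $C\log N\le N/2+C\log(2C)$ turns this into $X\le CG+X/2+2PC\log(2C)$. Since $X$ is finite by Lemma 2, we conclude that $X\lesssim G$. The lemma follows from (13), (15) and (16). ∎

### F Proof of Theorem 1

By Lemma 2, $(x_t,v_t)\in\mathcal O\subseteq\mathcal Z_g$ for all $t$, which is safety. Assumptions 1 and 5 and the bound (11) give

$$
\begin{aligned}
L_t(x_t,u_t)-L_t^{\rm s}(r_t)&=\big(L_t(x_t,u_t)-L_t^{\rm s}(v_t)\big)+\big(L_t^{\rm s}(v_t)-L_t^{\rm s}(r_t)\big)\\
&\le l(1+l_g)l_V\zeta_t+l_s\|v_t-r_t\|.
\end{aligned}
$$

The left sides sum to $\mathcal R_T-\mathcal R_T^{\rm OCO}$, so Lemma 3 gives (8). ∎

### G Proof of Theorem 2

**Part (i).** Let the OCO algorithm start at $r_0=2\delta$ and set $r_{t+1}$ to the minimum *value* of $L_t^{\rm s}$ on $\bar{\mathcal S}$, clipped to $\bar{\mathcal S}$. We use costs of the form

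$$L_t(x,u)=|x-r_t|+r_{t+1},\qquad r_{t+1}\in\bar{\mathcal S}.$$

The additive constant dictates the next reference. Hence $\mathcal R_T^{\rm OCO}=0$ and $\mathcal R_T=\sum_t|x_t-r_t|$. The state $x_{t+1}$ is fixed before $L_t$ is revealed, so we may choose $r_{t+1}$ as a function of $x_{t+1}$. Safety implies $0\le x_{t+1}\le2x_t$.

The case $\alpha=0$ is trivial. Otherwise put $\theta=\Lambda(\alpha)/(18n)$. In (6), each term with $\alpha_i<4\theta$ is at most $8\theta$. Therefore

$$\sum_{i:\,\alpha_i\ge4\theta}\alpha_i\log\Big(e+\frac{\alpha_i}{\delta+\theta}\Big)\ge\Lambda(\alpha)-9n\theta=\frac{\Lambda(\alpha)}2.\tag{20}$$

In particular, $\alpha_1\ge4\theta$. Form a list of *heights* consisting of those among $\alpha_3,\alpha_5,\dots$ that are at least $4\theta$, followed by $\alpha_1$. The terms in (20) are nonincreasing in $i$, so the listed heights account for at least $\Lambda(\alpha)/4$ of that sum.

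For $t\ge1$, choose $r_t$ as follows.

- Suppose that $r_{t-1}=2\delta$. If $x_t\ge2\delta+\theta$, keep the reference and call $t$ a *waiting time*. Otherwise take the next height $a$, set $r_t=2\delta+a$, and call $t$ an *excursion time*.
- Suppose that $r_{t-1}=2\delta+a$. If $x_t\le2\delta+a/2$, keep the reference; $t$ is again an excursion time. Otherwise the excursion is *complete*. If it was the last one, keep the reference forever. If not, set $r_t=2\delta$ and call $t$ a *return time*.

The nonzero steps form a sub-multiset of $\alpha_1,\alpha_3,\alpha_3,\alpha_5,\alpha_5,\dots$. So the $i$-th largest step is at most $\alpha_i$. A waiting time contributes at least $\theta$ to the regret, and an excursion time contributes at least $a/2\ge2\theta$.

*Case 1: the last excursion is not complete by time $T$.* Each $t\in\{1,\dots,T\}$ has one of the three types, and each return time directly follows an excursion time. Hence $\mathcal R_T\ge T\theta\ge\Lambda(\alpha)/36$.

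*Case 2: all excursions are complete by time $T$.* Consider one of height $a$ that starts at time $t$ and has $N\ge1$ excursion times. Then

$$a/2<x_{t+N}\le2^Nx_t\le2^{N+1}(\delta+\theta).$$

It follows that $\log\big(e+\frac a{\delta+\theta}\big)\le(N+3)\log2\le3N$. This excursion contributes at least $Na/2\ge\frac a6\log\big(e+\frac a{\delta+\theta}\big)$. Summing over the list gives $\mathcal R_T\ge\Lambda(\alpha)/24$.

Finally, apply (6) to the actual steps with $\frac1n\sum_i\alpha_i$ in place of $\theta$. This gives $\Lambda_T\le\sum_i\alpha_i+\Lambda(\alpha)\le2\Lambda(\alpha)$.

**Part (ii).** Take $\alpha_i=\frac12$ for $i\le k$ and $\alpha_i=0$ otherwise. Then $\Lambda(\alpha)=\frac k2\log(e+n/k)$. Generate $r_t\in\{0,\frac12\}$ from the states by the same rule. Use the cost $(x+\frac12)^2$ when $r_t=0$ and $4(x-\frac12)^2$ when $r_t=\frac12$. There are at most $k$ switches.

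The regret at each time is nonnegative. At a waiting time it equals $x_t^2+x_t\ge|x_t-r_t|$. At an excursion time, $x_t\le\frac14$, so it equals $4(x_t-\frac12)^2\ge|x_t-r_t|$. Cases 1 and 2 used only these times, so again $\mathcal R_T\ge\Lambda(\alpha)/36$. ∎

### H Proof of Corollary 1

**Part (i).** Summing $\|r_t-\eta_t\|\le\varrho\|r_{t-1}-\eta_{t-1}\|+\|\eta_t-\eta_{t-1}\|$ gives $\sum_{t=0}^T\|r_t-\eta_t\|\le B/(1-\varrho)$. Thus $\mathcal R_T^{\rm OCO}\le l_sB/(1-\varrho)$. Since $\Delta_t\le2\|r_{t-1}-\eta_{t-1}\|$, also $P_T\le2B/(1-\varrho)$. Apply Theorem 1 and (6) with $\theta=B/n$, using $\Delta_t\le D$.

**Part (ii).** We use [3, Theorem 2]. On a convex set of diameter $D$, projected gradient descent with step size $\tau$ and subgradients bounded by $l_s$ has regret at most

$$\frac{7D^2}{4\tau}+\frac{DP^*}\tau+\frac{n\tau l_s^2}2$$

over $n$ rounds, against any sequence of path length $P^*$. For our step size, this is at most $3l_s\sqrt{nDB}$. Every step has length at most $\sqrt{DB/n}$, so (7) gives $\Lambda_T\le3\sqrt{nDB}$. Now add the bound of Theorem 1 on $\sum_t\big(L_t(x_t,u_t)-L_t^{\rm s}(r_t)\big)$. ∎

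### I Proof of Proposition 3

The function $|\cdot|_{\mathcal F}$ is $1$-Lipschitz, and $U(x_0,v_0)\le l_V\zeta_0$. Hence Appendix D applies with $U$ in place of $V$ and with state errors measured by $|\cdot|_{\mathcal F}$. This gives feasibility, safety and the bound on $N_j$. Appendix E uses the plant only through that bound, so Lemma 3 still holds.

Furthermore, $V(x_t,v_t)\le\lambda V(x_{t-1},v_{t-1})+l_V(\xi_t+\|w_{t-1}\|)$. By induction,

$$\|x_t-h(v_t)\|\le l_V\zeta_t+l_V\sum_{i<t}\lambda^{t-1-i}\|w_i\|.$$

Using this in Appendix F adds at most $\frac{l(1+l_g)l_V}{1-\lambda}\sum_{t<T}\|w_t\|$ to the bound. ∎
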